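\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Lop}{\mathsf L}

\title{\LARGE\bf Defending FIFO Networks against Routing Attacks: At Fixed Load, the Worst-Case Tolerance Is Inversely Proportional to Route Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of first-in-first-out (FIFO) servers rely on routing instructions that may fail at random or be falsified. We ask what fraction $\theta$ of these instructions can be left undefended without losing stability. We consider Poisson arrivals, exponential service with server-dependent rates, fixed routing probabilities, and routes of at most $L$ servers. Random faults destabilize such a network only by overloading a server. We show that a strategic attacker needs no overload: at every load $\rho\in(0,1)$, an arbitrarily small undefended fraction suffices to destabilize some network. We also determine the order of the worst-case tolerance. For networks in which each job has one route or is split evenly between two, it lies, for fixed $\rho$ and $L\to\infty$, between $(4-o(1))(1-\rho)/(\rho^2L)$ and $C(1-\rho)\log^2(2/\rho)/(\rho^2L)$, where $C$ is an absolute constant. The lower bound follows from an explicit stability criterion that holds for all topologies and sizes. The upper bound holds against every Markov defense that leaves a fraction $\theta$ undefended at every state. Its attacker touches only jobs that choose between two parallel servers and then leave.
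\end{abstract}

\section{Introduction}

Roads, production lines and packet networks are systems of servers that process jobs in order of arrival. The route of a job is often chosen by a cyber component, and the instruction can be lost or forged. Authenticating an instruction has a cost, so an operator would prefer to defend only some of them. Two examples illustrate the situation.
\begin{enumerate}[noitemsep]
\item \textbf{Transportation:} A navigation service divides local trips between two parallel roads, one of which also carries long-distance traffic. An attacker falsifies a small share of the recommendations.
\item \textbf{Computing:} A dispatcher divides short requests between two machines, one of which also executes stages of long workflows. An attacker overrides a few assignments.
\end{enumerate}

\citet{xie} model such threats for a single group of $n$ parallel servers under shortest-queue routing. They distinguish \emph{reliability failures}, which are random, from \emph{security failures}, which are strategic, and they list general networks as a direction for future work. In their setting, stability under both kinds of failure is a matter of load. If jobs arrive at rate $\lambda<n\mu$, their Theorem~3 allows any undefended fraction below $\mu/\lambda$, so it is enough that the diverted traffic fits into one server of rate $\mu$. This leads to two questions about networks.
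\begin{enumerate}[label=(\roman*)]
\item \emph{Can an attacker who controls very few instructions, and who cannot overload any server, do what random faults cannot?}
\item \emph{If so, what fraction of the instructions has to be defended?}
\end{enumerate}
The answer to the first question is yes, at every load. For the second, we show that at fixed load the worst-case tolerable undefended fraction is $\Theta(1/L)$, where $L$ is the maximum route length. Here the worst case is over FIFO networks in which each job has one route or is split evenly between two. The factor $1/L$ does not come from a union bound over hops. Each job receives just one instruction, and the attacked jobs in our unstable networks visit just one server.

Earlier work comes from two areas. In routing security, attacks and errors have been studied for parallel servers \citep{tang,moyal,xie} and for static overload of networks \citep{wu}. In queuing theory, FIFO networks with server-dependent service rates and constant arrival rates are stable at all loads below one \citep{kelly,bramson}. Adversarial arrivals can destabilize them at arbitrarily low load \citep{bgl}, even when the routes and their maximum rates are fixed \citep{andrews}. The latter is the closest result to ours. Its model bounds each rate only from above, so the adversary may vary a flow over its whole range, whereas our attacker changes each rate by a factor of at most $1\pm\theta$. Topology-free sufficient conditions include $\rho<1/(L-1)$ \citep{charny} and $\rho\le 1/L$ \citep{lotker}; see \citet{bouillard} for conditions that use the topology. Conditions on load and route length alone do not improve as the attack weakens, and at fixed load they fail for long routes.

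Our stability proof modifies the entropy function of \citet{bramson}. We flatten it over the range of rates available to the attacker and add a term that decreases at every hop. Our instability proof closes a loop of amplifying components, as is customary in adversarial queuing \citep{lotker,bgl,andrews}. The new component is an amplifier that runs on a weak attack. It compresses long flows slowly, uses them to saturate servers, and then restores them almost to their original rates. The attacker has to supply only a small correction at each server.

\textbf{The contributions} are as follows.
\begin{itemize}
\item \textbf{Separation:} For every load and every sufficiently small $\theta$, we construct a network that is stable under random faults of probability at most $\theta$, but whose population grows linearly under an attack on a fraction $\theta$ of the instructions (Theorem~\ref{thm:attack}). This persists when the attacked jobs are routed to the shorter of two queues (Proposition~\ref{prop:jsq}).
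\item \textbf{Analysis:} We determine the worst-case tolerance for long routes up to a factor $O(\log^2(2/\rho))$. For $\rho\ge1/2$ this is an absolute constant (Theorem~\ref{thm:law}).
\item \textbf{Design:} We give an explicit sufficient defense level that depends only on local traffic data and on $L$. It has to be enforced only when the network is congested (Theorem~\ref{thm:stable}).
\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:suff} shows how much defense is sufficient, and Section~\ref{sec:nec} shows how much is necessary. Section~\ref{sec:end} concludes.

\section{FIFO networks and failure models}\label{sec:model}

\subsection{FIFO network}
There are finitely many FIFO servers. Service times at server $j$ are independent and exponential with rate $\mu_j$. Finitely many job types arrive as independent Poisson processes. Each type has a finite set of admissible \emph{routes}, each a sequence of at most $L$ servers. Routes of different types are regarded as distinct. The operator instructs each arrival to take a route drawn from a fixed distribution for its type. The job follows its route and leaves.

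Let $\lambda_r$ be the resulting \emph{nominal rate} of route $r$. A job at the $k$th server of route $r$ has class $(r,k)$, and we write $(r,k)\in j$ if that server is $j$. The \emph{nominal load} is $\max_j\sum_{(r,k)\in j}\lambda_r/\mu_j$. A network is \emph{even-split} if each type has either one route or two equally likely routes.

The state $X(t)$ lists the classes in each queue in order, and $\|X(t)\|$ is the number of jobs. We call the network \emph{stable} if, from every initial state,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\|X(s)\|\,ds<\infty .
\]

\subsection{Reliability failures}
Each instruction fails independently with a constant probability. The job then draws an admissible route from a fixed fallback distribution for its type.

\subsection{Security failures}
Following \citet{xie}, the operator defends an arrival in state $x$ with probability $b(x)$, which may also depend on the type. We call $b$ a \emph{Markov defense}. The attacker knows $b$ and the history, but not whether the current job is defended. A job that is attacked and not defended takes an admissible route chosen by the attacker.

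If $b(x)\ge1-\theta$, the arrival intensity of route $r$ lies in an interval $[\lambda_r^-,\lambda_r^+]$. For a type of total rate $\Lambda$ with several routes,
\begin{equation}\label{eq:range}
\lambda_r^-=(1-\theta)\lambda_r,\qquad \lambda_r^+=(1-\theta)\lambda_r+\theta\Lambda .
\end{equation}
For a type with one route, $\lambda_r^\pm=\lambda_r$. We discard routes with $\lambda_r^+=0$ and unused servers. The \emph{peak load} of server $j$ is $\rho_j^+=\sum_{(r,k)\in j}\lambda_r^+/\mu_j$.

\begin{defn}[Worst-case tolerance]
The tolerance $\theta^*(\rho,L)$ is the supremum of the $\theta\in[0,1]$ with the following property. Under the defense $b\equiv1-\theta$, every even-split network with nominal load at most $\rho$ and routes of length at most $L$ is stable against every attack.
\end{defn}

\subsection{Fluid model}
Let $A_{r,k}(t)$ be the cumulative arrivals to class $(r,k)$, so that $A_{r,k+1}$ counts its departures. Put
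\[
Q_{r,k}(t)=Q_{r,k}(0)+A_{r,k}(t)-A_{r,k+1}(t),\qquad Q_j=\sum_{(r,k)\in j}Q_{r,k}.
\]
The waiting time at $j$ is $W_j=Q_j/\mu_j$, and its \emph{time map} is $\tau_j(t)=t+W_j(t)$. A \emph{fluid solution} consists of nondecreasing Lipschitz functions $A_{r,k}$, vanishing at $0$, such that $Q_{r,k}\ge0$ and
\begin{gather}
\sum_{(r,k)\in j}A_{r,k+1}'\le\mu_j\ \text{ a.e., with equality when }Q_j>0,\label{eq:work}\\
A_{r,k+1}(\tau_j(t))=Q_{r,k}(0)+A_{r,k}(t).\label{eq:fifo}
\end{gather}
On a bounded time interval, \eqref{eq:fifo} is imposed whenever $\tau_j(t)$ lies in the interval.

We use the standard fluid-limit argument \citep{dai,bramson}. Scale time and space by $n\to\infty$ in a sequence of sample paths with $O(n)$ initial jobs. Suppose that the arrival and service counts, minus their compensators, are $o(n)$ uniformly on compact sets of scaled time. Then a subsequence converges, uniformly on compact sets, to a fluid solution. This is a pathwise statement, so it applies under any attack. Similarly, fluid solutions with bounded initial content and bounded external rates form a compact set.

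For a server that starts empty, the total inflow determines $Q_j$ by one-dimensional reflection, and \eqref{eq:fifo} then determines the outflows. Hence an initially empty acyclic network has a unique fluid solution for given inputs. If a flow of constant rate $\lambda$ crosses servers whose time maps compose to a bi-Lipschitz map $S$, it emerges with rate $\lambda(S^{-1})'$. We call $(S^{-1})'$ its \emph{density}.

\section{Sufficient defense against security failures}\label{sec:suff}

Under reliability failures the routes receive independent Poisson streams. The following benchmark is therefore classical \citep[Chapter~3]{kelly}.

\begin{prop}[Kelly]\label{prop:kelly}
If all loads $\rho_j$ resulting from reliability failures are below one, the network is positive recurrent and stable, with stationary mean population $\sum_j\rho_j/(1-\rho_j)$.
\end{prop}

Against an attacker, our condition also involves the route length.

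\begin{thm}[Stability under security failures]\label{thm:stable}
Suppose that $b(x)\ge1-\theta$ at all but finitely many states. The network is stable against every attack if there is a $\beta\in(0,1]$ such that, for every server $j$,
\begin{equation}\label{eq:crit}
LR_j^2<8\beta(1-\rho_j^+),\qquad\text{where }
R_j=\frac1{\mu_j}\sum_{(r,k)\in j}\max\{\lambda_r^+-\lambda_r^-,\ \beta\lambda_r^+\}.
\end{equation}
In particular, with $\rho^+=\max_j\rho_j^+$, either of the following suffices:
\begin{enumerate}[label=(\roman*)]
\item $\sigma(\rho^+)^2L<8(1-\rho^+)$, where $\sigma=\max_r(1-\lambda_r^-/\lambda_r^+)$;
\item $\varepsilon\rho^+L<2(1-\rho^+)$, where $\varepsilon=\max_j\sum_{(r,k)\in j}(\lambda_r^+-\lambda_r^-)/\mu_j$.
\end{enumerate}
\end{thm}

Condition (ii) is the useful one when the attacker can select detours that carry little nominal traffic. The proof uses only the bounds $\lambda_r^\pm$ on the intensities, so it also covers feedback routing that respects these bounds. We first treat the fluid model and then the stochastic network.

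\subsection{An entropy function that tolerates attacks}

\begin{lem}\label{lem:drain}
Assume \eqref{eq:crit}. There is a $T<\infty$ with the following property. If a fluid solution satisfies $A_{r,1}'\in[\lambda_r^-,\lambda_r^+]$ for all $r$ at almost every time when it is nonempty, then it is empty from time $T\sum_jQ_j(0)$ onward.
\end{lem}

\noindent\emph{Proof.} Put $\sigma_r=\max\{1-\lambda_r^-/\lambda_r^+,\beta\}$ and $\beta_k=\beta(L+1-k)/L$. Define
\[
q_{r,k}(z)=\begin{cases}1-\sigma_r,&0\le z<1-\sigma_r,\\ z,&1-\sigma_r\le z\le1,\\ 1-\beta_k,&z>1,\end{cases}
\qquad F_{r,k}(z)=z\int_1^z\frac{y-q_{r,k}(y)}{y^2}\,dy,
\]
with $F_{r,k}(0)=1-\sigma_r$ by continuity. For $1\le k\le L+1$, the function $q_{r,k}$ takes values in $[1-\sigma_r,1]$, and $F_{r,k}$ is nonnegative and vanishes on $[1-\sigma_r,1]$. Moreover,
\begin{gather}
F_{r,k}(z)-F_{r,k+1}(z)=\tfrac\beta L(z-1)^+,\label{eq:hop}\\
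wF_{r,k}(z/w)-F_{r,k}(z)=-z\log w+\int_1^wq_{r,k}(z/v)\,dv.\label{eq:persp}
\end{gather}
The second identity follows by substituting $y=z/v$. It also holds for $z=w=0$ if $wF_{r,k}(z/w)$ and $z\log w$ are read as zero.

Let $z_{r,k}=A_{r,k}'/\lambda_r^+$ and $w_j=\tau_j'$. With constants $\kappa_j>0$ chosen below, set
\[
H(t)=\sum_j\Big[\kappa_jQ_j(t)+\sum_{(r,k)\in j}\lambda_r^+\int_t^{\tau_j(t)}F_{r,k}(z_{r,k+1}(s))\,ds\Big].
\]
Departure rates are bounded, so $H$ is Lipschitz and lies between two positive multiples of $\sum_jQ_j$. By \eqref{eq:fifo} and a monotone change of variables, $z_{r,k}(t)=w_j(t)z_{r,k+1}(\tau_j(t))$ almost everywhere, and the integral in $H$ has derivative
\begin{equation}\label{eq:two}
\big[w_jF_{r,k}(z_{r,k}/w_j)-F_{r,k}(z_{r,k})\big]+\big[F_{r,k}(z_{r,k})-F_{r,k}(z_{r,k+1})\big].
\end{equation}
Fix a time at which these identities hold and the network is nonempty.

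The second brackets telescope along each route. Since $F_{r,1}(z_{r,1})=0$ and the exit term is nonnegative, \eqref{eq:hop} bounds their sum by $-\frac\beta L\sum_k(z_{r,k+1}-1)^+$. At a nonempty server, \eqref{eq:work} gives
\[
\sum_{(r,k)\in j}\lambda_r^+(z_{r,k+1}-1)^+\ge\mu_j(1-\rho_j^+).
\]
Thus the second brackets contribute at most $-\frac\beta L\sum_{j:Q_j>0}\mu_j(1-\rho_j^+)$ to $H'$.

At an empty server, $w_j=1$ almost everywhere, and the first brackets and $Q_j'$ vanish. At a nonempty server, $\sum_{(r,k)\in j}\lambda_r^+z_{r,k}=\mu_jw_j$ and $Q_j'=\mu_j(w_j-1)$. By \eqref{eq:persp}, the first brackets and $\kappa_jQ_j'$ together contribute
\[
\mu_j\big[-w_j\log w_j+(\bar q+\kappa_j)(w_j-1)\big]\quad\text{for some }\bar q\in[\rho_j^+-R_j,\rho_j^+].
\]
Let $s_j=\log\big(R_j/(e^{R_j}-1)\big)\in[-R_j,0]$, and choose $\kappa_j=1-\rho_j^++R_j+s_j>0$. Then $\bar q+\kappa_j=1+s$ with $s\in[s_j,s_j+R_j]$. Maximizing over $w_j$ bounds the last bracket by $e^s-1-s$.

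This convex function of $s$ has equal values at the two endpoints. Let $Y$ be a random variable on these endpoints with $\E e^Y=1$. The common value is $-\E Y=\log\E e^{Y-\E Y}$, which is at most $R_j^2/8$ by Hoeffding's lemma. Therefore
\[
H'\le-\sum_{j:Q_j>0}\mu_j\Big[\frac{\beta(1-\rho_j^+)}L-\frac{R_j^2}8\Big].
\]
By \eqref{eq:crit}, $H$ decreases at a fixed positive rate whenever it is positive. \hfill$\square$

\subsection{Stability of the stochastic network}

\noindent\emph{Proof of Theorem~\ref{thm:stable}.} Take initial states with $\|x\|\to\infty$ and arbitrary attacks. All intensities are bounded, so Doob's inequality shows that the scaled compensated counts tend to zero in probability. The finitely many exceptional states do not affect a fluid limit while it is nonempty. Lemma~\ref{lem:drain} thus gives $\|X(T\|x\|)\|/\|x\|\to0$ in probability. The population is at most $\|x\|$ plus a Poisson count, so the convergence also holds in $L^2$. Hence there is an $n_0$ such that
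\[
\E_x\|X(T\|x\|)\|^2\le\tfrac12\|x\|^2\quad\text{for all $\|x\|\ge n_0$ and all attacks.}
\]
As in \citet{daimeyn}, put $t_0=0$ and $t_{i+1}=t_i+T\max\{\|X(t_i)\|,n_0\}$. For a constant $C'$ depending on the network,
\[
\E\|X(t_{i+1})\|^2\le\tfrac12\E\|X(t_i)\|^2+C',\qquad
\E\int_{t_i}^{t_{i+1}}\|X\|\,dt\le C'\big(1+\E\|X(t_i)\|^2\big).
\]
Both quantities are bounded in $i$, and $t_i\ge iTn_0$. This proves stability.

For (i), take $\beta=\sigma$, so that $R_j=\sigma\rho_j^+$. For (ii), take $\beta=\varepsilon/\rho^+$, so that $R_j\le2\varepsilon$. If $\sigma=\varepsilon=0$, any sufficiently small $\beta$ works. \hfill$\square$

\section{Necessary defense against security failures}\label{sec:nec}

The next theorem shows that the dependence on $L$ in Theorem~\ref{thm:stable} is real.

\begin{thm}[Instability under a weak attack]\label{thm:attack}
There is an absolute constant $C$ with the following property. For each $\rho\in(0,1)$ there is a $\theta_0(\rho)>0$ such that, for each $\theta\in(0,\theta_0(\rho)]$, some finite even-split network satisfies the following.
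\begin{enumerate}[label=(\roman*)]
\item Its peak loads under \eqref{eq:range} are at most $\rho$, and its routes have length at most
\[
\frac{C(1-\rho)\log^2(2/\rho)}{\rho^2\theta}.
\]
Every type with two routes chooses between two parallel servers and leaves after one service.
\item It is stable under all reliability failures with fault probability at most $\theta$.
\item For every Markov defense with $b(x)\le1-\theta$ for all states and types, there is an attack under which, starting from the empty state,
\[
\liminf_{t\to\infty}\|X(t)\|/t>0\quad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

Together, the two theorems determine the order of the tolerance.

\begin{thm}[Worst-case tolerance]\label{thm:law}
For every $\rho\in(0,1)$,
\[
\frac{4(1-\rho)}{\rho^2}\le\liminf_{L\to\infty}L\theta^*(\rho,L)\le\limsup_{L\to\infty}L\theta^*(\rho,L)\le\frac{C(1-\rho)\log^2(2/\rho)}{\rho^2}.
\]
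\end{thm}

Shortest-queue routing of the attacked jobs does not remove the separation between faults and attacks.

\begin{prop}[Shortest-queue routing]\label{prop:jsq}
In the network of Theorem~\ref{thm:attack}, replace each two-route type by two types of half its rate. One is dedicated to the first of its two servers. The other is instructed to join the shorter of the two queues. Then conclusions (ii) and (iii) still hold.
\end{prop}

The construction has four steps. First, at a server that other traffic almost saturates, a weak attack can prescribe the waiting time (Section~\ref{sec:prog}). Second, prescribed waiting times can shape long flows so that they almost saturate further servers (Section~\ref{sec:waves}). Iterating gives an amplifier, in which a small initial backlog controls very fast servers (Section~\ref{sec:amp}). Last, we use these servers to create a larger backlog at the starting point (Section~\ref{sec:loop}). Section~\ref{sec:stoch} then proves the two theorems, and Appendix~\ref{app:jsq} proves the proposition.

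Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$ with $\rho$ fixed. Put
\[
u=\frac{\rho}{2-\rho},\qquad \zeta=\frac{\theta\rho}{32}.
\]
Then $1/u=1+2(1-\rho)/\rho$ and $\rho-u\ge\rho(1-\rho)/2$.

\subsection{Prescribing the waiting time of a server}\label{sec:prog}

A \emph{local stream} of rate $\Lambda$ at server $j$ is a type split evenly between $j$ and a private twin server of rate $\Lambda/\rho$. Its jobs leave after one service. Local streams will be the only types with two routes. A \emph{schedule} is a measurable function $s(t)\in[0,\theta]$ giving the probability that a local job is successfully attacked and sent to $j$. The local inflow to $j$ is then $\Lambda(1+s)/2$. Twins have peak load at most $\rho$ and remain empty in the fluid model.

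The other traffic at $j$ consists of a \emph{driver}, which saturates the server, and a small \emph{passenger}, which we wish to delay. Either may comprise several routes.

\begin{lem}\label{lem:prog}
Let $\theta\le(1-\rho)/2$, and fix a level $Z>0$. Consider an initially empty server with a local stream of rate $\Lambda=\rho Z/2$ and service rate $\mu=Z+\Lambda/2+4\zeta Z$. Let its driver have rate $f(t)$ and nominal rate at most $uZ$. Let the rate $p(t)$ and the nominal rate of its passenger be at most $\zeta Z$. Let $W\ge0$ be $\zeta$-Lipschitz with $W(0)=0$, and suppose that
\[
f\le(1+\zeta)Z\ \text{ always},\qquad f\ge(1-\zeta)Z\ \text{ on }\{W>0\}.
\]
Then the peak load is at most $\rho$, and some schedule makes the waiting time equal to $W$. The schedule depends on $f$ and $p$ only through their values on $\{W>0\}$.
\end{lem}

\noindent\emph{Proof.} On $\{W>0\}$, define $s$ by
\[
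\Lambda s/2=4\zeta Z+(Z-f)-p+\mu W'.
\]
Since $\mu\le2Z$, the right side lies in $[0,8\zeta Z]=[0,\theta\Lambda/2]$. The total inflow there is $\mu(1+W')$. Elsewhere take $s=0$, which makes the inflow less than $\mu$. Thus $\mu W$ solves the reflection problem.

The peak load is at most $\rho$ provided that $\zeta Z+\Lambda(1-\rho+\theta)/2\le(\rho-u)Z$. This holds for $\theta\le(1-\rho)/2$. \hfill$\square$

\subsection{Waves with a flat response}\label{sec:waves}

We first design the long flows in a periodic, continuous approximation. Let $h$ be the sixfold convolution of $9((1-6|x|)^+)^2$. It is even, nonincreasing in $|x|$, supported on $[-1,1]$, and has integral one. Its Fourier transform is
\[
\hat h(\omega)=\Big(\frac{6(\xi-\sin\xi)}{\xi^3}\Big)^6\asymp(1+|\omega|)^{-12},\qquad \xi=\omega/6 .
\]
In particular $h\in C^{10}$. On the circle $\T=\mathbb R/P\mathbb Z$, with $P\ge8$, write $h_\varphi=h(\cdot-\varphi)$.

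A server of \emph{phase} $\varphi$ will delay fluid by a small multiple of $h_\varphi$. Suppose that a route crosses many servers whose phases have density $\nu$ in a frame moving at speed $c$. In that frame its fluid moves approximately along the vector field $v=h*\nu-c$. This motivates the following definition.

\begin{defn}[Wave]
A wave of duration $\alpha$ is a smooth positive probability density $\nu$ on $\T$, together with a number $c$, such that $v=h*\nu-c$ never vanishes and its time-$\alpha$ flow is a translation. Let
\[
\partial_sz+\partial_y(vz)=0,\qquad z(0,\cdot)=1,\qquad \bar z=\frac1\alpha\int_0^\alpha z(s,\cdot)\,ds .
\]
The response of the wave is the function $x\mapsto\int_\T\bar z(x+\varphi)\nu(\varphi)\,d\varphi$.
\end{defn}

The response is the average density that a server on the route sees at offset $x$ from its own phase. Since $z(\alpha,\cdot)=1$, integrating the transport equation gives $(v\bar z)'=0$. Hence
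\begin{equation}\label{eq:inv}
\bar z\ \text{ is the multiple of $1/|v|$ that has mean one.}
\end{equation}

\begin{lem}\label{lem:flat}
There are $P\ge8$, $Z\ge1/u$ and $\alpha\le C(1-\rho)\rho^{-1}\log^2(2/\rho)$, and a countable convex combination $f$ of responses of waves of duration $\alpha$, all depending only on $\rho$, such that
\[
f=Z\ \text{ on }[-1,1],\qquad f\le Z\ \text{ on }\T .
\]
\end{lem}

\noindent\emph{Proof. Step 1: harmonic waves.} Fix $P$ and $\alpha$. For a positive multiple $\omega$ of $2\pi/P$, put
\[
B=\hat h(\omega)/2,\qquad \Gamma=\frac{2\pi P}{\omega\alpha},\qquad D=\sqrt{B^2+\Gamma^2}.
\]
Take $\nu(y)=(1+\frac12\cos\omega y)/P$ and $c=(1\pm D)/P$. Then $|v|=(D\mp B\cos\omega y)/P>0$. Every point travels one wavelength in time $2\pi P/(\omega\Gamma)=\alpha$, so this is a wave. By \eqref{eq:inv}, $\bar z$ is the Poisson kernel
\[
\frac{\Gamma}{D\mp B\cos\omega y}=1+2\sum_{k\ge1}\Big(\frac{\pm B}{D+\Gamma}\Big)^k\cos k\omega y .
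\]
The response is therefore $1\pm r_\omega\cos\omega x$, where
\[
r_\omega=\frac{B}{2(D+\Gamma)}\ge\frac{\omega B}{2(\omega B+4\pi P/\alpha)}\ge c_0\min\{1,\alpha/P\}\,\frac{\omega}{(1+\omega)^{12}} .
\]

\emph{Step 2: even corrections.} Let $\psi$ be smooth, even, supported on $[-3,3]$, and of integral zero. Then $\psi(x)=\frac2P\sum_\omega\hat\psi(\omega)\cos\omega x$ on $\T$, and $|\hat\psi(\omega)|\le C\|\psi\|_{C^{13}}\,\omega(1+\omega)^{-14}$. Give weight $2|\hat\psi(\omega)|/(Pr_\omega)$ to the harmonic wave whose sign is that of $\hat\psi(\omega)$. The weighted responses sum to $w+\psi$, where the total weight satisfies
\begin{equation}\label{eq:weight}
w\le C\|\psi\|_{C^{13}}\max\{1,P/\alpha\}.
\end{equation}
The weights decay faster than any power of $\omega$.

Fix smooth even functions $\chi$ and $\chi_1$ as follows. The first takes values in $[0,1]$, equals one on $[-1,1]$, and is supported on $[-2,2]$. The second is nonnegative, has integral one, and is supported on $\{2\le|x|\le3\}$.

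\emph{Step 3: loads near one.} Take $P=8$ and $\psi=\chi-(\int\chi)\chi_1$. For $\alpha\le8$, \eqref{eq:weight} gives $w\le C_1/\alpha$ with $C_1$ absolute. The convex combination $f=1+\psi/w$ has the required shape, with $Z\ge1+\alpha/C_1$. So $\alpha=2C_1(1-\rho)/\rho$ proves the lemma whenever this number is at most $8$. We may now assume that $1-\rho\ge c_0$.

\emph{Step 4: the remaining loads.} We use one strongly compressed wave and correct its response. Fix a smooth nondecreasing $G$ with $G(t)=t$ on $[0,\frac12]$ and $G=1$ on $[1,\infty)$. For large $P$, put
\[
d(y)=G(P^{-1}\cosh y)\quad(|y|\le P/2),\qquad K=\log(2P).
\]
Then $d=1$ for $|y|\ge K$, and $|d^{(k)}|\le Cd$ for $k\le13$. In particular $\log d$ is Lipschitz. Writing $\tilde d=h*d$, we obtain $d(y-x)\asymp\tilde d(y)$ for $|x|\le3$.

Let $V=\int_\T(1+P^{-1}-d)\in[1,2K+1]$, and take
\[
\nu=(1+P^{-1}-d)/V,\qquad c=(1+P^{-1})/V .
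\]
Then $v=-\tilde d/V$, and every point goes once around $\T$ in time $\alpha=V\int_\T1/\tilde d$. From $1\le1/d\le2+P/\cosh y$ we get $P\le\int_\T1/\tilde d\le CP$. Hence $P\le\alpha\le CKP$ and $\bar z\asymp1/\tilde d$.

The response $f_0(x)=\int\bar z(y)\nu(y-x)\,dy$ is smooth and even. It is maximal at $0$, because both $\bar z$ and $\nu$ are even and nonincreasing in $|y|$. Integrating over $|y|\le1$ gives $f_0(0)\ge c_0P/V$. For $1\le k\le13$ and $|x|\le3$,
\[
|f_0^{(k)}(x)|\le\frac CV\int_{|y|\le K+3}\frac{|d^{(k)}(y-x)|}{\tilde d(y)}\,dy\le\frac{CK}V .
\]
Put $\psi_0=\chi\cdot(f_0(0)-f_0)\ge0$, and apply Step~2 to $\psi=\psi_0-(\int\psi_0)\chi_1$. This gives $w\le CK/V$. The convex combination $f=(f_0+w+\psi)/(1+w)$ has the required shape, with
\[
Z\ge\frac{f_0(0)}{1+w}\ge\frac{c_0P}K .
\]
Choose $P$ to be a large absolute multiple of $\rho^{-1}\log(2/\rho)$. Then $Z\ge2/\rho\ge1/u$ and $\alpha\le C\rho^{-1}\log^2(2/\rho)$. \hfill$\square$

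\medskip
We now replace the waves by finite routes. Let $M$ be the least positive integer for which
\[
\ell=2M^3,\qquad \eta=\alpha/\ell
\]
satisfy $\eta\|h'\|_\infty\le\zeta/2$. For small $\theta$ we have $\eta\asymp\zeta$, and so
\begin{equation}\label{eq:ell}
\ell\le C\alpha/(\theta\rho).
\end{equation}
Let $\tau_\varphi$ be the time-$\eta$ flow of $h_\varphi$, lifted to $\mathbb R$. For a sequence of phases $\varphi_0,\dots,\varphi_{\ell-1}$, let $z_k$ be the density produced by the map $\tau_{\varphi_{k-1}}\circ\dots\circ\tau_{\varphi_0}$, with $z_0=1$.

\begin{lem}\label{lem:disc}
For small $\theta$ there are a finite subgroup $\mathcal G\subset\T$ and finitely many sequences in $\mathcal G^\ell$, with positive weights $\pi$ of sum at most one, such that
\[
f^{\rm in}(x)=\sum_{\rm sequences}\frac\pi\ell\sum_{k=0}^{\ell-1}z_k(x+\varphi_k)
\]
is at most $(1+\zeta/2)Z$ on $\T$ and at least $(1-\zeta/2)Z$ on $[-1,1]$.
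\end{lem}

The proof is in Appendix~\ref{app:disc}. It orders the hops symmetrically, which makes every error with a $\rho$-dependent constant $o(\eta)$.

\subsection{The amplifier}\label{sec:amp}

The final network contains a \emph{source}, which is a server of rate one and nominal load $u$. In the fluid model it starts with backlog one, while all other servers start empty. Its output rate is therefore one on $(0,1)$ and at most one afterwards. A job leaving the source may visit one more server, chosen independently with fixed probabilities, and then exits. In the model of Section~\ref{sec:model}, this amounts to dividing the stream that feeds the source into several one-route types. In the fluid model, the output of the source is divided in these fixed proportions.

\begin{lem}\label{lem:amp}
For small $\theta$ there is an interval $J\subset(0,1)$ of length at least $\eta^2/3$ with the following property. For every $\epsilon>0$ there is an acyclic network that takes at most a fraction $\epsilon$ of the source's output, has peak loads at most $\rho$, and whose own routes have length at most $\ell$. It has an output server that can carry any given passenger with rate and nominal rate at most one. Suitable schedules give this server any prescribed nonnegative $\zeta$-Lipschitz waiting time supported in $J$.
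\end{lem}

\noindent\emph{Proof.} Put $\Psi(x)=1/(1+e^{-\eta^2x})$. This maps $\mathbb R$ onto $(0,1)$ and satisfies $|(\log\Psi')'|\le\eta^2$. We use it to fit the whole periodic pattern into the time interval $(0,1)$, so that no start-up or shut-down phase is needed. Let $J=\Psi([-1,1])$, which has length $\tanh(\eta^2/2)$.

Put $g=1+\eta^3$ and take $N\ge\ell$. Create servers $(i,\varphi)$ for $0\le i\le N$ and $\varphi\in\mathcal G$. For each sequence of Lemma~\ref{lem:disc}, each $0\le i_0\le N$ and each $\varphi\in\mathcal G$, create the route
\[
(i_0+k,\ \varphi+\varphi_k),\qquad 0\le k\le\min\{\ell-1,N-i_0\},
\]
with rate $\pi g^{i_0-N}/(\ell\zeta)$. For $i<N$ we claim that server $(i,\varphi)$ can be given the time map $\Psi\circ\tau_\varphi\circ\Psi^{-1}$ on $(0,1)$, and the identity elsewhere. The logarithm of the slope of this map is at most $\zeta/2+O(\eta^3)$ in absolute value. So the required waiting time is $\zeta$-Lipschitz. It vanishes outside $\Psi(\varphi+[-1,1]+P\mathbb Z)$.

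We argue by induction on $i$. Consider a route that has crossed $k$ servers, and let $S$ be the composition of the corresponding maps $\tau_\varphi$. Its density at time $\Psi(x)$ is
\[
(S^{-1})'(x)\,\frac{\Psi'(S^{-1}x)}{\Psi'(x)}=(S^{-1})'(x)\,\big(1+O(\eta^2)\big),
\]
because $0\le x-S^{-1}x\le\alpha\|h\|_\infty$. Also $g^{-k}=1+O(\eta^2)$ for $k\le\ell$.

If $i\ge\ell-1$, server $(i,\varphi)$ receives exactly one route for each sequence and each $k<\ell$. Their total rate at time $\Psi(\varphi+x)$ is
\[
\zeta^{-1}g^{i-N}f^{\rm in}(x)\,\big(1+O(\eta^2)\big),
\]
uniformly in $x$, $i$ and $N$. After time $1$ it equals their nominal rate, which is at most $\zeta^{-1}g^{i-N}$. Since $uZ\ge1$, Lemma~\ref{lem:prog} applies at level $\zeta^{-1}g^{i-N}Z$, with these routes as the driver.

If $i<\ell-1$, some of these routes are absent, and those present have total rate at most $2\zeta^{-1}g^{\ell-N}Z$. Treat them as the passenger in Lemma~\ref{lem:prog}, at level $Z'=2\zeta^{-2}g^{\ell-N}Z$. As the driver, use a fraction $Z'$ of the source's output. Its rate is $Z'$ on $(0,1)$ and never larger, and its nominal rate is $uZ'$. This completes the induction.

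The total fraction taken from the source is at most $\ell|\mathcal G|Z'$, which tends to zero as $N\to\infty$. No route of the amplifier continues beyond layer $N$, so we may prescribe the waiting times in that layer freely. Take $(N,0)$ as the output server. Its level is $Z/\zeta$, so it admits a passenger of rate one. Give the other servers of layer $N$ waiting time zero. \hfill$\square$

\subsection{Closing the loop}\label{sec:loop}

The amplifier controls arbitrarily large rates, but only on the short interval $J$. We now trade rate for time. The mechanism is the growth of bursts in tree-like FIFO networks, which also underlies the large-delay example of \citet{charny}.

\begin{lem}\label{lem:loop}
For small $\theta$ there are a network satisfying Theorem~\ref{thm:attack}(i), a time $T>1$, and schedules vanishing after $T$, with the following properties. The network without its source is acyclic. Every fluid solution that starts with backlog one at the source and zero elsewhere is nonempty throughout $[0,T+1]$. At time $T$ it has backlog at least $4$ at the source and zero elsewhere.
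\end{lem}

\noindent\emph{Proof.} In this proof, change the clock affinely so that $J=[0,2]$. One original time unit is then at most $6\eta^{-2}$ new units.

\emph{Time maps.} An amplifier can impose the waiting time $\zeta(1-|t-1|)^+$. Let $S_0$ be the composition of $m=\lceil2\log(1/u)/\zeta\rceil$ copies of its time map. Then $S_0$ is the identity outside $[0,t_0]$, where $t_0=2$, and
\[
S_0(1)=2-(1-\zeta)^m\ge2-u^2 .
\]

Suppose that $S_n$ is increasing, bi-Lipschitz, and the identity outside $[0,t_n]$. For a passenger of rate $p(t)\le1$, take a server with a local stream of rate $2/\theta$ and service rate $\mu=(\theta^{-1}+2)/(\rho-u)$. Its driver is a flow of nominal rate $u\mu$ that has undergone the time map $S_n$ and exits after this server. The peak load is at most $\rho$. The schedule $s=\theta(1-p)$ makes the sum of the local and passenger inflows a constant $u_1\mu$, with $u_1>0$ and $u+u_1\le\rho$. Hence the time map $\tau_{n+1}$ of this server is bi-Lipschitz and does not depend on the passenger.

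The waiting time at $t_n$ is at most $ut_n$, and afterwards the inflow is $(u+u_1)\mu$. So the server empties at some time $t_{n+1}\in[t_n,t_n/(1-\rho)]$ and stays empty. On $[t_n,t_{n+1}]$, the map $\tau_{n+1}$ is an affine contraction towards $t_{n+1}$ with ratio at most $\rho$. Define
\[
S_{n+1}=\tau_{n+1}^{\,k}\circ S_n,
\]
where the number of iterations $k=O(\log(1/\eta))$ is chosen so that $\rho^{k-1}\eta^{-3}/(1-\rho)\le u\eta$. We stop at the first index $n_*$ with $t_{n_*}\ge\eta^{-3}$.

\emph{Growth.} Fluid that entered the driver's route between times $\xi$ and $\xi'\ge\xi$ needs service time $u(\xi'-\xi)$. Therefore
\begin{equation}\label{eq:push}
\tau_{n+1}(S_n(\xi'))\ge S_n(\xi)+u(\xi'-\xi).
\end{equation}
Put $\xi_n=1+u+n\eta$. We claim that, for $n\le n_*$,
\begin{equation}\label{eq:tag}
\tau_{n+1}(S_n(\xi))\ge t_n+u(\xi-\xi_n)\qquad(\xi\ge\xi_n).
\end{equation}
For $n=0$, this follows from \eqref{eq:push} and $S_0(1)\ge2-u^2$. If it holds for some $n<n_*$, one application of $\tau_{n+1}$ takes $S_n(\xi_n)$ to $t_n$ or later. The other $k-1$ applications give $S_{n+1}(\xi_n)\ge t_{n+1}-u\eta$. Then \eqref{eq:push} yields \eqref{eq:tag} for $n+1$.

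Let $\bar\xi=(3+u)/2<2$. As long as $\xi_n\le\bar\xi$, taking $\xi=t_n$ in \eqref{eq:tag} gives
\[
t_{n+1}-\bar\xi\ge\tau_{n+1}(t_n)-\bar\xi\ge(1+u)(t_n-\bar\xi).
\]
Thus $t_n$ reaches $\eta^{-3}$ within $O(\log(1/\eta))$ steps, during which $\xi_n$ moves by $o(1)$. So $n_*=O(\log(1/\eta))$ and $\xi_{n_*}\le\bar\xi$ for small $\theta$.

\emph{The network.} Feed the source with a flow of rate $u$ and time map $S_{n_*}$. For each hop of this flow use a private copy of the required server, with all rates scaled so that it carries the flow as its passenger. A copy realizing $\tau_{n+1}$ needs its own driver with time map $S_n$, which we build in the same way. The recursion ends with finitely many scaled amplifiers. Their number and scales do not depend on $\epsilon$ in Lemma~\ref{lem:amp}. Choose $\epsilon$ so small that together they take at most the whole output of the source.

Removing the source leaves an acyclic network. All peak loads are at most $\rho$. Every route has length at most $\max\{\ell,\ m+n_*k+2\}$. By \eqref{eq:ell}, Lemma~\ref{lem:flat} and $\log(1/u)\le2(1-\rho)/\rho$, this satisfies Theorem~\ref{thm:attack}(i) for small $\theta$.

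Let $T$ be the time $t_{n_*}$ on the original clock. For small $\theta$ we have $T>1$, and all servers other than the source are empty at $T$. Inequality \eqref{eq:push}, and hence \eqref{eq:tag} with $n=n_*$, also holds for the source, whatever its earlier backlog. Its backlog at $T$ is therefore at least $u(\eta^{-3}-2)\eta^2/6\ge4$.

Finally, the source is nonempty on $[0,1)$ and on $[T,T+1]$ in original time. The gap is covered by the intervals $[t_n,t_{n+1})$, $n<n_*$, on which the servers realizing $\tau_{n+1}$ are nonempty. \hfill$\square$

\subsection{Instability of the stochastic network}\label{sec:stoch}

\noindent\emph{Proof of Theorem~\ref{thm:attack}.} Take the network of Lemma~\ref{lem:loop}. Part (i) holds by construction. Faults of probability at most $\theta$ keep all rates within \eqref{eq:range}, so (ii) follows from Proposition~\ref{prop:kelly}. We prove (iii) in three steps.

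\emph{Perturbed fluid solutions.} We claim that some $\delta>0$ has the following property. If the source starts with backlog one and the rest of the network with at most $\delta$, then
\begin{equation}\label{eq:robust}
\min_{[0,T+1]}\sum_jQ_j>\delta,\qquad Q_{\rm source}(T+1)>2,\qquad \sum_{j\ne\rm source}Q_j(T+1)=0 .
\end{equation}
By compactness, every limit of such solutions as $\delta\to0$ is covered by Lemma~\ref{lem:loop}. This gives the first two assertions for small $\delta$. It also shows that the backlog outside the source at time $T$ tends to zero with $\delta$.

There is no attack after $T$. The rest of the network is acyclic, and its loads are below one even when the source emits at full rate, by the choice of $\mu$ in Lemma~\ref{lem:prog}. By induction along the acyclic order, it empties in a time bounded by a constant times its backlog. For small $\delta$ this time is less than one, which proves \eqref{eq:robust}.

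\emph{One cycle.} Suppose that the source holds $n$ jobs and the other servers hold at most $\delta n$ in total. For the next $(T+1)n$ time units, the attacker attacks a local job of server $j$ with probability
\[
s_j(t/n)/(1-b(x))\le1,
\]
where $t$ is the elapsed time, $x$ the current state, and $s_j$ the schedule of $j$. The attack succeeds with probability exactly $s_j(t/n)$. The law of the queues thus does not depend on $b$. In particular, we may draw the last hop of a job only when it leaves the source.

Call the cycle \emph{successful} if the population stays above $\delta n$, and if at the end the source holds at least $2n$ jobs and the other servers at most $\delta n$. Consider the compensated counts of arrivals, of services, and of the choices made on leaving the source. There is a $\delta'>0$ such that, for large $n$, the cycle is successful whenever all these martingales stay within $\delta'n$. Otherwise a sequence of unsuccessful paths would have a fluid limit contradicting \eqref{eq:robust}. The variances of the martingales are at most a constant times $n$. By Doob's inequality, the cycle fails with probability at most $C'/n$, where $C'$ depends on the network.

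\emph{Iteration.} Fix a large $n_0\ge4C'$. The attacker stays idle until the source holds $n_0$ jobs and all other servers are empty. By Proposition~\ref{prop:kelly}, this happens in finite time. The attacker then runs cycles for as long as they are successful, and returns to waiting after a failure.

Each attempt continues forever with conditional probability at least $1-\sum_{i\ge0}C'/(2^in_0)\ge1/2$. So almost surely some attempt does. Let $n_i$ be the source backlog at the start of its $i$th cycle. That cycle ends at most $2(T+1)n_i$ time units after the attempt began, and the population exceeds $\delta n_i$ throughout it. Hence $\liminf\|X(t)\|/t\ge\delta/(2T+2)$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:law}.} In an even-split network, $\sigma\le2\theta/(1+\theta)$ and $\rho^+\le(1+\theta)\rho$. Theorem~\ref{thm:stable}(i) therefore gives stability whenever
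\[
\theta(1+\theta)\rho^2L<4\big(1-(1+\theta)\rho\big).
\]
This proves the lower bound. For the upper bound, apply Theorem~\ref{thm:attack} with $\theta=C(1-\rho)\log^2(2/\rho)/(\rho^2L)$, which is at most $\theta_0(\rho)$ for large $L$. By Fatou's lemma, the resulting network is unstable under attack for every constant defense $b\le1-\theta$. \hfill$\square$

\section{Concluding Remarks}\label{sec:end}

In FIFO networks, spare capacity is enough to absorb random routing faults, but it does not by itself protect against an attacker. At fixed load, a defense probability of $1-\Theta(1/L)$ is sufficient for all even-split networks with routes of length at most $L$, and it is necessary for some.

The negative result is a worst-case statement. Its networks are very large and have widely different service rates, and the operator's routing rule is fixed. It also gives no lower bound on the average cost of a defense that protects every job during congestion; such a defense is stabilizing by Theorem~\ref{thm:stable} whenever the nominal load is below one. Questions left open include 1) whether the factor $\log^2(2/\rho)$ can be removed; 2) whether $L\theta^*(\rho,L)$ converges; 3) the tolerance of restricted topologies, such as planar networks; and 4) the least average cost of a stabilizing state-dependent defense.

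\appendix
\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

We use symmetric splitting \citep{strang}. For a vector field $w$ on $\T$, let $\Lop_wz=-(wz)'$. Then $e^{t\Lop_w}$ transports densities along the time-$t$ flow of $w$. Errors are measured in the supremum norm unless stated otherwise.

\emph{The phase sequence of one wave.} Fix a wave $(\nu,c)$. Let $y_i$ be the $i/M$-quantile of $\nu$, for $1\le i\le M$. The periodic trapezoidal rule, applied in the quantile variable, gives
\begin{equation}\label{eq:quad}
\frac1M\sum_i\phi(y_i)=\int_\T\phi\,\nu+O(M^{-4}\|\phi\|_{C^4}).
\end{equation}
Hence $v_M=M^{-1}\sum_ih_{y_i}-c$ equals $v+O(M^{-4})$ in $C^3$.

Put $\Delta=2M\eta=\alpha/M^2$. The sequence consists of $M^2$ rounds. Round $q$, for $0\le q<M^2$, has the $2M$ phases
\[
y_1+qc\Delta,\ \dots,\ y_M+qc\Delta,\ \ y_M+(q+1)c\Delta,\ \dots,\ y_1+(q+1)c\Delta .
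\]
Work in a frame that advances by $c\Delta$ in the middle of each round. In this frame a round acts on densities by
\[
U=e^{\mathsf A_1}\cdots e^{\mathsf A_M}e^{\mathsf A_0}e^{\mathsf A_M}\cdots e^{\mathsf A_1},
\qquad \mathsf A_i=\eta\Lop_{h_{y_i}},\quad \mathsf A_0=\Delta\Lop_{-c}.
\]
The exponents sum to $\Delta\Lop_{v_M}$.

\emph{Accuracy at the start of a round.} Multiply all exponents by $t\in[0,1]$ and expand in $t$. The product is a palindrome, so the second-order commutators cancel. Every partial product is bounded on $C^k$ for $k\le3$, uniformly in $M$, since apart from a translation it is a flow of total duration at most $\Delta$. The third derivative in $t$ is therefore $O(\Delta^3\|\phi\|_{C^3})$ when the product acts on $\phi$. Thus
\[
U\phi=\phi+\Delta\Lop_{v_M}\phi+\tfrac12\Delta^2\Lop_{v_M}^2\phi+O(\Delta^3\|\phi\|_{C^3}).
\]
It follows that $Uz(s,\cdot)=z(s+\Delta,\cdot)+O(\Delta M^{-4})$. The operator $U$ is positive, so its norm is $\|U1\|_\infty\le1+\Delta\|v'\|_\infty+O(\Delta^2)$. Summing the errors over at most $\alpha/\Delta$ rounds shows that the density at the start of round $q$ is $z(q\Delta,\cdot)+O(M^{-4})$.

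\emph{Accuracy in the middle of a hop.} Define the mid-hop density by applying half of a hop's flow to its incoming density. In round $q$, the two hops at $y_i$ have mid-hop densities
\[
(1+\mathsf B_i)z(q\Delta,\cdot)+O(M^{-4})\quad\text{and}\quad(1+\Delta\Lop_{v_M}-\mathsf B_i)z(q\Delta,\cdot)+O(M^{-4}),
\]
where $\mathsf B_i=\mathsf A_1+\dots+\mathsf A_{i-1}+\frac12\mathsf A_i$. Their average is $z((q+\frac12)\Delta,\cdot)+O(M^{-4})$. Evaluate it at $x+y_i$. Average over $i$ using \eqref{eq:quad}, and over $q$ using the midpoint rule. We find that the average mid-hop density at offset $x$ from the phase is the response of the wave, up to $O(M^{-4})$.

\emph{Summing over waves.} For the harmonic waves, $|c|$, $\|1/\nu\|_\infty$ and $\|v'\|_\infty$ are bounded uniformly in $\omega$. In the variable $Y=\omega y$, the vector field is $(\omega B\cos Y\mp\omega D)/P$, and its coefficients are also bounded uniformly in $\omega$. So every derivative of $\nu$, $v$, $z$ and the quantile function used above grows at most polynomially in $\omega$. Consequently there is a fixed exponent $p$ such that the error for frequency $\omega$ is $O((1+\omega)^pM^{-4})$, uniformly over $(1+\omega)^p\le M$. This restriction keeps the powers of $U$ uniformly bounded over the $M^2$ rounds.

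Discard all other frequencies. The weights decay faster than any power of $\omega$, so the discarded responses and the accumulated errors are both $O(M^{-4})$. The weighted mid-hop density is therefore $f+O(M^{-4})$, and $M^{-4}=O(\eta^{4/3})=o(\zeta)$.

\emph{Incoming densities.} In coordinates centered at the phase, the same half-flow applies to every hop. Hence
\[
f^{\rm in}=e^{-(\eta/2)\Lop_h}\big(f+o(\zeta)\big).
\]
This flow preserves $[-1,1]$, and its Jacobian lies in $[e^{-\zeta/4},e^{\zeta/4}]$. For small $\theta$, the bounds of the lemma thus hold with room to spare.

Only finitely many sequences remain, and $z_k(x+\varphi_k)$ is uniformly continuous in $x$ and the phases. Rounding all phases to a sufficiently fine finite subgroup of $\T$ preserves the bounds. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:jsq}}\label{app:jsq}

The first server of a local stream is the shared server $j$, and the second is its twin. The dedicated type brings rate $\Lambda/2$ to $j$. Successful attacks on the shortest-queue type bring a further $s\Lambda/2$. Together they give the same inflow as before. Call any other local fluid that joins $j$, through an intact shortest-queue instruction, \emph{extra}.

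In a fluid limit, the twin receives less than its service rate. It therefore empties in a time proportional to its initial backlog and stays empty. From then on, extra fluid arrives at $j$ only when $Q_j=0$, and by \eqref{eq:fifo} it leaves at once. Delete this fluid, and relabel any extra fluid already waiting as dedicated. No queue length changes, and \eqref{eq:work}--\eqref{eq:fifo} still hold.

Under faults of probability at most $\theta$, what remains is a fluid solution with constant route rates and loads at most $\rho$. Lemma~\ref{lem:drain} and the proof of Theorem~\ref{thm:stable} then give (ii). In particular, the network is positive recurrent when there is neither a fault nor an attack.

Under the attack, a fluid solution with initially empty twins has the queue lengths described in Lemma~\ref{lem:loop}. In the proof of \eqref{eq:robust}, the twins drain first and the other servers afterwards, again in a time proportional to the backlog at $T$. The rest of the proof of (iii) is unchanged. \hfill$\square$

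\end{document}
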